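\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{lemmaa}{Lemma A}
\newtheorem*{lemmab}{Lemma B}
\newtheorem*{lemmac}{Lemma C}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mA}{{\mathcal A}}
\newcommand{\mD}{{\mathcal D}}
\newcommand{\mE}{{\mathcal E}}
\newcommand{\mM}{{\mathcal M}}
\newcommand{\mS}{{\mathcal S}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}

\title{Relaxation times and flow level convergence\\ for multi-class FIFO networks}
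\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider closed multi-class networks of FIFO queues with class-independent exponential service, nondecreasing service rates and fixed cyclic routes, none of which repeats a shorter cycle or is a rotation of another. We identify the communicating classes and prove that, on each of them, the relaxation time is polynomial in the number of packets, the route length and the ratio of service rates, whatever the topology. We deduce a polynomial bound on the total variation distance between a packet network and its flow level model, for document sizes with densities of bounded variation. Under last-come-first-served no such bound holds. Finally, for a fixed network of constant rate single server FIFO queues and non-atomic document sizes of finite mean, we prove that normalised transfer times converge to their flow level limits uniformly over all stable loads that are bounded away from zero.
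\end{abstract}

\section{Introduction}

We ask how large documents must be before a network that transfers them packet by packet can be replaced by a model that transfers them as a fluid. The bandwidth sharing models of Massouli\'e and Roberts \cite{MaRo} rest on such a replacement. They suppose that the packets in a network reach equilibrium between one document arrival or departure and the next.

Walton \cite{Wa09,Wa11} justified this separation of timescales for the product form networks of Baskett et al.\ \cite{BCMP} and Kelly \cite{Ke79}, when each document keeps one packet in the network. The limit is the store-and-forward model of Bonald and Prouti\`ere \cite{BoPr}, which Walton calls the spinning network. His theorem fixes the network and the load, assumes that the closed network formed by the packets is irreducible, and gives weak convergence without a rate. It leaves open whether the limit describes a large network, or a heavily loaded one. The missing quantity is the relaxation time of a closed multi-class network.

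With a single class, a closed network is a zero-range process, and much is known about its relaxation time \cite{BCDP,HeSa,Mo06}. Polynomial samplers for its stationary law are given in \cite{KiMa}. With several classes, Chen and O'Cinneide \cite{ChOC} replace the network by a simpler one with the same stationary law, and prove polynomial mixing in special cases. We know of no earlier polynomial bound for general closed multi-class networks of FIFO queues. There the state includes the order of every queue, routing is deterministic, no packet ever leaves, and two packets can pass each other only where their routes part. Even irreducibility requires an argument.

Our proof joins two neighbouring packets into a single packet, and carries this packet along with the stationary flow of the network until the two routes part. The idea of carrying two cards to a place where they can be exchanged comes from card shuffling \cite{DiSC,Wi03}. Here the stationary weights vary exponentially, and following the flow is what keeps the cost polynomial.

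\subsection{An informal description of the results}

Throughout, service requirements are exponential and do not depend on a packet's class. Service rates are nondecreasing in the queue size and lie in $[1,\kappa]$. Routes have length at most $L$, and no route repeats a shorter cycle or is a rotation of another.

First, take a closed network of $J$ single server FIFO queues holding $N$ packets. Packets on one route keep their cyclic order. Theorem \ref{relax} shows that nothing else is conserved, and that once these orders are fixed,
\[
\trel\le 1400\,\kappa^3L^4N^6\min(N,J).
\]
The theorem also allows multi-server, processor sharing and infinite server queues, at the cost of a factor of at most $N$. We do not determine the best exponent, but we show that it is at least $3$, and that monotonicity of the rates cannot be dropped.

Second, let $R$ documents arrive during $[0,T]$ at arbitrary times. Cut each unit of a document into $c$ packets and speed up the queues by a factor $c$. Suppose that the document sizes are independent, with densities of total variation at most $V$. Theorem \ref{tv} shows that the joint law of all departure times in $[0,T]$ is within
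\[
C\,(1+V+V\sqrt T)\,(\kappa LR)^8/\sqrt c
\]
of its flow level counterpart in total variation, where $C$ is an absolute constant. So polynomially many packets per document suffice, and the numbers of queues and routes play no part. Preemptive last-come-first-served queues have the same flow level model, yet three of them can require $c$ to be exponential in $R$.

Third, we consider heavy traffic, where the number of documents is unbounded and the packets need not reach equilibrium between document events. Fix a network of constant rate single server FIFO queues, and non-atomic size distributions with finite means. Theorem \ref{uniform} shows that the stationary law of the normalised transfer time converges as $c\to\infty$, uniformly over all stable loads that are bounded away from zero. Thus the number of packets needed for a given accuracy in this law stays bounded as the network saturates. This last result comes without a rate.

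\subsection{Organisation}

Section \ref{notation} fixes notation. Sections \ref{queues} and \ref{flows} define the packet level and flow level models. In Section \ref{sec:relax}, we prove the bound on relaxation times. In Section \ref{sec:tv}, we prove convergence in total variation. In Section \ref{sec:uniform}, we prove convergence uniformly in the load.

\section{Notation and network structure}\label{notation}

There is a finite set $\mJ$ of \emph{queues}, with $J=|\mJ|$, and a finite set $\mI$ of \emph{routes}. Route $i$ is a sequence of queues $(j^i_1,\dots,j^i_{k_i})$ with $k_i\le L$, in which queue $j$ appears $\zeta_{ji}$ times. A packet at \emph{stage} $k$ of route $i$ has \emph{class} $(i,k)$ and is held at queue $j^i_k$. Stage $k_i$ is followed by stage $1$. The \emph{itinerary} of a class is the infinite periodic sequence of queues visited from that class onwards. We write $e_i$ for the $i$-th unit vector and $\wedge$ for the minimum.

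\begin{assumption}\label{routes}
No route consists of two or more repetitions of a shorter sequence, and no route is a rotation of another.
\end{assumption}

In \cite{Wa11} distinct routes use distinct sets of queues, so the second condition is automatic there. Under Assumption \ref{routes}, distinct classes have distinct itineraries. Two sequences with periods $k$ and $k'$ that agree in their first $k+k'$ terms are equal \cite{FiWi}. Hence the itineraries of distinct classes differ within their first $2L$ terms.

\section{Multi-class queueing networks}\label{queues}

\subsection{Multi-class queue}

Queue $j$ holds an ordered list of $m_j$ packets, and arriving packets join the back. It has $\beta_j\in\{1,2,\dots,\infty\}$ servers. Each of the first $m_j\wedge\beta_j$ packets completes service at rate $\phi_j(m_j)/(m_j\wedge\beta_j)$. The case $\beta_j=1$ is the single server FIFO queue. Larger values give multi-server FIFO, processor sharing and infinite server queues.

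\begin{assumption}\label{rates}
Each $\phi_j$ is nondecreasing, and $1\le\phi_j(m)\le\kappa$ for every queue size $m\ge1$ up to the total number of packets.
\end{assumption}

The lower bound only fixes the unit of time. Assumptions \ref{routes} and \ref{rates} hold unless we say otherwise.

\subsection{Closed multi-class queueing network}

Place $n_i$ named packets on route $i$, and let $N=\sum_in_i\ge1$. A \emph{state} $x$ gives the stage of every packet and the order of every queue. Erasing the names, but keeping the classes, gives the \emph{pattern} of $x$. A \emph{move} takes a packet in service to the back of the queue of its next stage. We count a move even if it leaves the state unchanged. A move from stage $k_i$ to stage $1$ completes a \emph{lap}.

Define
\[
W(x)=\prod_{j\in\mJ}\prod_{l=1}^{m_j}\frac1{\phi_j(l)},
\]
and let $B_n$ be the sum of $W$ over all patterns with population $n=(n_i)$. If $x-p$ denotes $x$ with packet $p$ deleted, and $p$ is at queue $j$, then
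\begin{equation}\label{delete}
W(x-p)=\phi_j(m_j)W(x),\qquad\text{so}\qquad W(x)\le W(x-p)\le\kappa W(x).
\end{equation}
The \emph{flux} of a move from $x$ is its rate times $W(x)$. For a move of $p$ out of queue $j$ it equals $W(x-p)/(m_j\wedge\beta_j)$. For each nonempty queue $j$, the flux out of $x$ by moves starting at $j$ and the flux into $x$ by moves ending at $j$ both equal $\phi_j(m_j)W(x)$. So $W$ is invariant, which is the product form of \cite{BCMP,Ke79}.

Call a route \emph{rigid} if $\beta_j=1$ at all of its queues. List its packets from the most advanced to the least: by decreasing stage and, within a stage, from front to back. A lap on this route sends the first packet of the list to the end. No other move changes the list. Thus the cyclic order of a rigid route is conserved, and in any time interval the lap counts of two of its packets differ by at most one.

A \emph{sector} is the set of all states with given cyclic orders on the rigid routes. The network never leaves its sector, and the probability $\pi$ proportional to $W$ on a sector is stationary. Let $\psi_a(x)\in[0,\kappa]$ be the rate at which packet $a$ completes a lap in state $x$.

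\begin{lemma}\label{throughput}
On each sector, $\min_x\pi(x)\ge(\kappa LN)^{-N}$, and each packet $a$ on route $i$ has
\begin{equation}\label{v}
\pi(\psi_a)=v_i(n):=\frac{B_{n-e_i}}{n_iB_n}\in\Big[\frac1{LN},\,\kappa\Big].
\end{equation}
\end{lemma}

\begin{proof}
There are at most $L^NN!$ states, and $\kappa^{-N}\le W\le1$. This gives the first claim.

Every pattern comes from the same number of states of the sector, so under $\pi$ the pattern has law $W/B_n$. Group the lap completions of route $i$ by the pattern $\eta$ of the other packets. Each group has total flux $W(\eta)$, so the lap rate of route $i$ is $B_{n-e_i}/B_n$. A cyclic renaming of the packets of route $i$ preserves the sector, so they share this rate equally. Finally, a route $i$ packet can be inserted into $\eta$ in at most $LN$ ways, none of which increases $W$. Hence $n_iB_n\le LNB_{n-e_i}$.
\end{proof}

Let $q(x,x')$ denote the transition rates. The \emph{relaxation time} of a sector is the least constant $\trel$ such that, for all real functions $f$,
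\[
\Var_\pi f\le\trel\,\mE(f),\qquad \mE(f)=\frac12\sum_{x,x'}\pi(x)q(x,x')\big(f(x')-f(x)\big)^2 .
\]
The transition semigroup satisfies $\frac{d}{dt}\Var_\pi(P_tf)=-2\mE(P_tf)$, whether or not it is reversible. So $\Var_\pi(P_tf)\le e^{-2t/\trel}\Var_\pi f$. Taking $f$ to be the indicator of a state $y$ gives
\begin{equation}\label{pointwise}
\Big|\frac{P_t(x,y)}{\pi(y)}-1\Big|\le\frac{e^{-t/\trel}}{\min\pi}.
\end{equation}

\subsection{Multi-class queueing networks with spinning}

We now allow documents to arrive and depart, as in \cite{Wa11}. Document $a$ has a route $i(a)$, an arrival time $A_a$ and a size $X_a>0$. In the \emph{packet network at scale $c$}, the service rates are $c\phi_j$. An arriving document places one packet at the back of the first queue of its route. The document departs, and its packet is deleted, when that packet completes lap number $\lceil cX_a\rceil$. Equivalently, the document consists of $\lceil cX_a\rceil$ packets that are sent one at a time. Between document arrivals and departures, this is a closed network run at speed $c$.

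\section{Bandwidth sharing networks}\label{flows}

The \emph{flow level model}, or spinning network, has no packets. If $n(t)$ counts the documents present on each route, then each route $i$ document is served at the rate $v_i(n(t))$ of \eqref{v}. A document departs when its attained service equals its size. The allocation does not depend on the numbers $\beta_j$.

In Section \ref{sec:uniform} we use the following facts from \cite[Lemma 6.2 and Corollary 6.1]{Wa11}. Let route $i$ documents have independent sizes distributed as a non-atomic variable $X_i$ with mean $1/\mu_i$, and let them arrive as a Poisson process of rate $\rho_i\mu_i$. Suppose that $\sum_nB_n\prod_i\rho_i^{n_i}<\infty$. Then the flow level model has a stationary law in which $n$ has probability proportional to $B_n\prod_i\rho_i^{n_i}$, and the residual sizes are conditionally independent with densities $\mu_i\bP(X_i>y)$. Under this law, almost surely, no two arrivals or departures coincide and none occurs at a given time.

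\section{Relaxation of closed queueing networks}\label{sec:relax}

\subsection{Theorem and proof}

\begin{theorem}\label{relax}
Consider a closed network with $N$ packets that satisfies Assumptions \ref{routes} and \ref{rates}, and put $\beta=\max_j(\beta_j\wedge N)$. Its communicating classes are exactly its sectors, and on each sector
\[
\trel\le1400\,\beta\,\kappa^3L^4N^6(N\wedge J).
\]
In particular, the Markov chain of patterns is irreducible.
\end{theorem}

The last statement verifies, for these networks, the irreducibility assumption of \cite{Wa11}.

\begin{proof}[\textbf{Proof of Theorem \ref{relax}}]
A sector has a strictly positive stationary law, so it is a union of closed communicating classes. The indicator of such a class has $\mE=0$. It therefore suffices to prove the bound on $\trel$.

There are four steps. We first pass to a more convenient state space. We then bound the cost of exchanging neighbours within a queue. Next we prove an inequality for functions that ignore the order of the queues. Finally we combine the two estimates.

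\medskip\noindent\textbf{Enlarging the state space:}\\
Let $\Theta$ be the product of the groups $\bZ/n_i\bZ$ over the nonempty rigid routes. Let $\Omega$ consist of all states, with arbitrary cyclic orders, each equipped with a counter $\theta\in\Theta$. Moves act as before, and a lap on a rigid route $i$ adds $e_i$ to $\theta$. We continue to write $x$ for an element of $\Omega$.

Fix a sector, and name the packets of each rigid route $0,\dots,n_i-1$ in their cyclic order. Map $\Omega$ to the sector by renaming the packets of each rigid route $\theta_i,\theta_i+1,\dots$, from the most advanced to the least. This map preserves $W$, commutes with moves, and has fibres of equal size. So a function on the sector lifts to a function $f$ on $\Omega$ with the same variance and Dirichlet form. The lifted function is unchanged when we permute the names on a rigid route and keep $\theta$ fixed. We fix such a function $f$.

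Let $x^{j,l}$ be $x$ with the packets in positions $l$ and $l+1$ of queue $j$ exchanged, each keeping its class. Put $Z=\sum_{x\in\Omega}W(x)$ and
\[
\mD=\sum_{\text{moves }x\to x'}W(x-p)\big(f(x')-f(x)\big)^2,\qquad
\mS=\sum_{x}W(x)\sum_j\sum_{l<m_j}\big(f(x)-f(x^{j,l})\big)^2,
\]
where $p$ is the packet that moves. By the formula for the flux of a move,
\begin{equation}\label{DE}
\mD\le2\beta Z\,\mE(f).
\end{equation}

\noindent\textbf{Exchanging neighbours:}

\begin{lemmaa}
$\mS\le384\,\kappa^2L^2N^3(N\wedge J)\,\mD$.
\end{lemmaa}

\noindent\textit{Proof of Lemma A.}
Call two packets \emph{alike} if they are at the same stage of the same rigid route. Exchanging alike packets does not change $f$. For $a\ne b$, let $\Omega_{ab}$ be the set of $x$ in which $a$ is directly in front of $b$ in some queue and the two are not alike. For $x\in\Omega_{ab}$, let $x^*$ be $x$ with $a$ and $b$ exchanged, and put $h(x)=f(x)-f(x^*)$. By \eqref{delete},
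\begin{equation}\label{SH}
\mS\le\sum_{a\ne b}H_{ab},\qquad H_{ab}:=\sum_{x\in\Omega_{ab}}W(x-b)h(x)^2 .
\end{equation}

Fix $a$ and $b$, and add a cemetery state $\dagger$ with $h(\dagger)=0$. For $x\in\Omega_{ab}$ and a nonempty queue $j$ with front packet $p$, define $x_j\in\Omega_{ab}\cup\{\dagger\}$ as follows.
\begin{itemize}
\item[(i)] If $p\ne a$, move $p$.
\item[(ii)] If $p=a$ and $\beta_j=1$, move $a$ and then $b$. If they join different queues, put $x_j=\dagger$.
\item[(iii)] If $p=a$ and $\beta_j\ge2$, put $x_j=\dagger$.
\end{itemize}
Give this transition the weight
\[
F(x,j)=W(x-b-p)=\phi_j\big(m_j(x-b)\big)\,W(x-b).
\]
This is its flux in a FIFO network where the pair counts as one packet. Below, $\sum F$ denotes a sum over $x\in\Omega_{ab}$ and nonempty $j$ with weights $F(x,j)$.

Take $y\in\Omega_{ab}$ and a nonempty queue $j$ of $y$. At most one transition into $y$ ends at queue $j$: it must have moved the last packet $p$ of that queue in $y-b$, together with $b$ if $p=a$. Its weight is $W(y-b-p)=F(y,j)$. So the weight entering $y$ is at most the weight leaving $y$. Hence, for $u\ge0$ with $u(\dagger)=0$,
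\begin{equation}\label{sub}
\sum F\,u(x_j)\le\sum F\,u(x).
\end{equation}

Let $l(x)\le N-1$ be the position of $a$. Let $r(x)$ be the number of transitions of type (ii) or (iii) that the pair needs to reach $\dagger$. This depends only on the two classes. If both routes are rigid, the classes are distinct, and $r(x)\le2L$ by Assumption \ref{routes}. Otherwise one of the itineraries meets a queue with $\beta_j\ge2$, and $r(x)\le L$. Put
\[
U(x)=2LN-l(x)-N(r(x)-1),\qquad U(\dagger)=2LN .
\]
Then $0\le U\le 2LN$. The transition at the queue holding the pair raises $U$ by at least $1$, and the other transitions leave $U$ unchanged. We use $F(x,j)\ge W(x-b)$, then \eqref{sub} with $u=Uh^2$, then the Cauchy--Schwarz inequality:
\begin{align*}
H_{ab}&\le\sum F\,\big(U(x_j)-U(x)\big)h(x)^2
\le\sum F\,U(x_j)\big(h(x)^2-h(x_j)^2\big)\\
&\le2LN\Big(\sum F\,(h(x)-h(x_j))^2\Big)^{1/2}\Big(\sum F\,(h(x)+h(x_j))^2\Big)^{1/2}.
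\end{align*}
By \eqref{sub} with $u=h^2$, the last sum is at most $4\sum F\,h(x)^2\le4\kappa(N\wedge J)H_{ab}$. Therefore
\begin{equation}\label{hardy}
H_{ab}\le16\,\kappa L^2N^2(N\wedge J)\sum F\,\big(h(x)-h(x_j)\big)^2 .
\end{equation}

It remains to express $h(x)-h(x_j)$ through increments of $f$ along moves of the network.
\begin{itemize}
\item[(i)] Moving $p$ takes $x$ to $x_j$ and $x^*$ to $(x_j)^*$. This gives two increments.
\item[(ii)] Move $a$ and then $b$ from $x$, to reach $y$. Move $b$ and then $a$ from $x^*$, to reach $z$. If the two packets join the same queue, then $y=x_j$ and $z=y^*$. If not, then $z=y$. In both cases $h(x_j)=f(y)-f(z)$, which gives four increments.
\item[(iii)] Packet $a$ is in service in both $x$ and $x^*$, and moving it takes both to the same state. This gives two increments.
\end{itemize}
The coefficient in $\mD$ of each of these moves is the weight of $x-b-p$ with one packet added. By \eqref{delete}, it is at least $F(x,j)/\kappa$.

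A given move plays each of these eight roles for at most $N$ choices of $(a,b,x,j)$. In case (i), the choice is that of a pair of neighbours in the initial state of the move. In cases (ii) and (iii), the moving packet is a specified member of the pair, and naming the other member determines $x$ and $j$. By Cauchy--Schwarz,
\[
\sum_{a\ne b}\sum F\,\big(h(x)-h(x_j)\big)^2\le(2^2+4^2+2^2)\,\kappa N\mD .
\]
With \eqref{SH} and \eqref{hardy}, this proves Lemma A.

\medskip\noindent\textbf{Forgetting the order:}\\
Let $s=(s_a)$ list the stages of the packets. Summing $W$ over the orders of the queues gives the weight
\[
w(s)=\prod_j\frac{m_j!}{\phi_j(1)\cdots\phi_j(m_j)}.
\]
We write $s-a$ for $s$ with packet $a$ deleted. For a function $G(s)$, let $D_aG$ be $G$ minus its uniform average over $s_a$. A bar over a function denotes its mean with respect to the weights in use.

The next lemma adapts the Bochner method of Boudou, Caputo, Dai Pra and Posta \cite{BCDP} to named packets, after a bounded perturbation of the weights in the manner of Holley and Stroock \cite{HoSt}.

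\begin{lemmab}
$\displaystyle\sum_sw(s)(G-\bar G)^2\le3N^2\sum_a\sum_sw(s-a)(D_aG)^2$.
\end{lemmab}

\noindent\textit{Proof of Lemma B.}
Put $\tilde\phi_j(0)=0$ and $\tilde\phi_j(m)=(1+m/N^2)\phi_j(m)$ for $m\ge1$, and define $\tilde w$ from $\tilde\phi$. By Assumption \ref{rates},
\[
\tilde\phi_j(m)-\tilde\phi_j(m-1)\ge N^{-2}.
\]
Also $\tilde w\le w\le e^{(N+1)/(2N)}\tilde w\le3\tilde w$. The left side of the lemma is the minimum over $z$ of $\sum w(G-z)^2$. So it suffices to prove the lemma for $\tilde w$, with constant $N^2$.

Let $r_j(m)=\tilde\phi_j(m)/m\ge N^{-2}$, with $r_j(0)=1$. If $a$ is at queue $j$, let $r_a=r_j(m_j)$. Then $\tilde w(s)r_a=\tilde w(s-a)$ does not depend on $s_a$. Hence $\mA=\sum_ar_aD_a$ is self-adjoint in $\ell^2(\tilde w)$, and with $y_a=D_aG$,
\[
\langle G,\mA G\rangle=\sum_a\sum_s\tilde w(s-a)\,y_a^2 .
\]
The kernel of $\mA$ consists of the constants. By the spectral theorem, it is enough to show that $\|\mA G\|^2\ge N^{-2}\langle G,\mA G\rangle$.

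For $a\ne b$, the operators $D_a$ and $D_b$ are commuting orthogonal projections for the weight $\tilde w(s-a-b)$. So
\[
\sum_s\tilde w(s-a-b)\,y_ay_b=\sum_s\tilde w(s-a-b)(D_aD_bG)^2\ge0 .
\]
This weight is $\tilde w(s)r_ar_b$ if $a$ and $b$ are at different queues, and $\tilde w(s)r_j(m_j)r_j(m_j-1)$ if both are at queue $j$. Subtracting all these sums from $\|\mA G\|^2$ leaves
\[
\|\mA G\|^2\ge\sum_s\tilde w(s)\sum_{j:m_j>0}r_j(m_j)\Big\{r_j(m_j)\Big(\sum_ay_a\Big)^2-r_j(m_j-1)\sum_{a\ne b}y_ay_b\Big\},
\]
where the inner sums run over the packets at queue $j$. If $\hat y$ is the average of their values $y_a$, the braces equal
\[
\big(\tilde\phi_j(m_j)-\tilde\phi_j(m_j-1)\big)m_j\hat y^2+r_j(m_j-1)\sum_a(y_a-\hat y)^2\ \ge\ N^{-2}\sum_ay_a^2 .
\]
This proves Lemma B.

\medskip
We now include the counter. For a function $g(s,\theta)$, let $\nabla_ag$ be its increment when packet $a$ advances one stage, with $\theta$ updated if this completes a lap. Put
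\[
\mD_0(g)=\sum_a\sum_{s,\theta}w(s-a)(\nabla_ag)^2 .
\]

\begin{lemmac}
$\displaystyle\sum_{s,\theta}w(s)(g-\bar g)^2\le\tfrac14L^2N^2\,\mD_0(g)$.
\end{lemmac}

\noindent\textit{Proof of Lemma C.}
For $k\ge2$ the $k$-cycle has spectral gap $4\sin^2(\pi/k)\ge16/k^2$. Thus, for every $k\ge1$ and every function $u$ on $\bZ/k\bZ$,
\begin{equation}\label{cycle}
\sum_t(u(t)-\bar u)^2\le\frac{k^2}{16}\sum_t(u(t+1)-u(t))^2 .
\end{equation}
Let $G(s)$ be the average of $g$ over $\theta$. Lemma B, \eqref{cycle} in the variable $s_a$, and Jensen's inequality give
\[
\sum_{s,\theta}w(s)(G-\bar g)^2\le\tfrac3{16}L^2N^2\mD_0(g).
\]
Variance is subadditive over independent coordinates, so \eqref{cycle} also gives
\[
\sum_{s,\theta}w(s)(g-G)^2\le\sum_i\frac{n_i^2}{16}\,T_i,\qquad T_i:=\sum_{s,\theta}w(s)\big(g(s,\theta+e_i)-g(s,\theta)\big)^2,
\]
where $i$ runs over the nonempty rigid routes. Let $a$ be any packet of route $i$. Advancing it $k_i$ times takes $(s,\theta)$ to $(s,\theta+e_i)$. Each step lies on $k_i$ of these paths, and $w(s)\le Nw(s-a)$. Hence
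\[
T_i\le L^2N\sum_{s,\theta}w(s-a)(\nabla_ag)^2 .
\]
Averaging over the $n_i$ choices of $a$ gives $\sum_in_i^2T_i\le L^2N^2\mD_0(g)$. Adding the two parts of the variance proves Lemma C.

\medskip\noindent\textbf{Combining the estimates:}\\
Let $g(s,\theta)$ be the average of $f$ over all orders of the queues. Then
\begin{equation}\label{split}
Z\Var f=\sum_xW(x)(f-g)^2+\sum_{s,\theta}w(s)(g-\bar g)^2 .
\end{equation}
For fixed $(s,\theta)$, the sum of $(f-g)^2$ is half the average of $\sum_x(f(x)-f(\sigma x))^2$ over the permutations $\sigma$ of positions within queues. Bubble sort writes $\sigma$ as a product of at most $N^2/2$ exchanges of neighbouring positions, none used more than $N$ times. By Cauchy--Schwarz, the first term of \eqref{split} is at most $N^3\mS/4$.

For the second term we bound $\mD_0(g)$. Fix $a$, $s$ and $\theta$, and let $\eta$ range over the orderings of the other packets. These have equal weights $W(\eta)$, which sum to $w(s-a)$. Let $O(\eta,s_a,\theta)$ be the maximum minus the minimum of $f$ over the positions at which $a$ can be inserted into $\eta$ at stage $s_a$. Let $x$ be the state with $a$ inserted at the front. Let $x'$ be the result of moving $a$, with new stage $s_a'$ and counter $\theta'$. Since $g$ is the average of $f$ over $\eta$ and over the position of $a$,
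\[
w(s-a)(\nabla_ag)^2\le3\sum_\eta W(\eta)\Big\{(f(x')-f(x))^2+O(\eta,s_a,\theta)^2+O(\eta,s'_a,\theta')^2\Big\}.
\]
Now sum over $a$, $s$ and $\theta$. The first terms in the braces contribute at most $\mD$. Each $O^2$ is at most $N$ times the sum of the squared changes in $f$ as $a$ steps back through the queue. Each term of $\mS$ arises from exactly one such step, and $W(\eta)$ is at most $\kappa$ times its coefficient. So the second and third terms each contribute at most $\kappa N\mS$, and
\[
\mD_0(g)\le3\mD+6\kappa N\mS .
\]
By \eqref{split} and Lemmas A and C,
\[
Z\Var f\le\tfrac34L^2N^2\mD+\tfrac74\kappa L^2N^3\mS\le700\,\kappa^3L^4N^6(N\wedge J)\,\mD .
\]
Together with \eqref{DE}, this completes the proof.
\end{proof}

\subsection{Lower bounds}

Two networks, each with two single server FIFO queues, show the limits of the theorem.

\begin{remark}
The relaxation time can be as large as a constant times $\kappa N^3$. Let $\phi_1=1$ and $\phi_2=\kappa$. Place $N-1\ge3$ packets on the route $(1)$, named in cyclic order, and one packet $b$ on the route $(1,2)$. Let $y\in\bZ/(N-1)\bZ$ name the packet that follows $b$ cyclically in queue $1$, or the front packet of queue $1$ when $b$ is at queue $2$. Then $y$ is uniform under $\pi$. It changes, by one, only when queue $1$ serves while $b$ is at queue $2$, and $b$ is there with probability at most $1/(\kappa N)$. The test function $\cos(2\pi y/(N-1))$ gives $\trel\ge\kappa N(N-1)^2/(4\pi^2)$.
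\end{remark}

\begin{remark}
Without monotonicity of the rates, it can be exponential. Place $N=2r$ packets on the route $(1,2)$. At both queues let $\phi_j(m)=2$ for $m\le r$ and $\phi_j(m)=1$ for $m>r$. Then $\pi(m_1=m)$ is proportional to $2^{-\min(m,2r-m)}$. The indicator of $\{m_1<r\}$ has variance at least $1/5$ and $\mE\le2^{-r}$. So $\trel\ge2^r/5$.
\end{remark}

\section{Convergence to spinning networks in total variation}\label{sec:tv}

\subsection{Limit and prelimit parameters}

Take $R\ge1$ documents, with arbitrary routes and arbitrary arrival times $A_a\in[0,T)$. The packets of documents with $A_a=0$ may start at any stages and in any order. Assumption \ref{rates} is required for queue sizes up to $R$. The sizes $X_a$ are independent, with densities $g_a$ whose total variation, as functions on $\bR$, is at most $V$. In particular $g_a\le V/2$. The \emph{outcome} of either model is the set $S$ of documents that depart by time $T$, together with their departure times $d=(d_a:a\in S)$.

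\subsection{Theorem and proof}

\begin{theorem}\label{tv}
Under Assumptions \ref{routes} and \ref{rates}, and with documents as above, the total variation distance between the outcomes of the packet network at scale $c$ and of the flow level model is at most
\[
C\,(1+V+V\sqrt T)\,\frac{(\kappa LR)^8}{\sqrt c},
\]
where $C$ is an absolute constant.
\end{theorem}

A coupling that gives both models the same document sizes, as in \cite{Wa11}, must follow an error through successive departures, and each departure can amplify it. We instead compare the likelihoods that the two models give to the same outcome. The errors then add.

\begin{proof}[\textbf{Proof of Theorem \ref{tv}}]
Put $H=\kappa LR$. We may assume that $c\ge\max(2,H^{16})$, since otherwise the bound is trivial. By Theorem \ref{relax} and Lemma \ref{throughput}, every sector of every closed network formed by some of the documents has
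\[
\trel\le\tau:=1400\,\kappa^3L^4R^8,\qquad \min\pi\ge e^{-\ell},\qquad\ell:=R\log H .
\]

\noindent\textbf{Estimates for the closed network:}\\
Let $Q$ be such a closed network, run at speed one. Let packet $a$ have stationary lap rate $v$, and let it complete $K_a(t)$ laps by time $t$. By \eqref{pointwise}, for every initial state $x$,
\begin{equation}\label{psi}
|\bE_x\psi_a(Q_t)-v|\le\min\big(\kappa,\,ve^{\ell-t/\tau}\big).
\end{equation}
The right side has integral at most $\kappa\tau(\ell+1)$. By the Markov property, $\int_0^t(\psi_a(Q_u)-v)\,du$ has second moment at most $2\kappa^2\tau(\ell+1)t$. Also $K_a(t)-\int_0^t\psi_a(Q_u)\,du$ is a martingale with variance at most $\kappa t$. Hence
\begin{equation}\label{laps}
\bE_x\big(K_a(t)-vt\big)^2\le6\kappa^2\tau(\ell+1)\,t .
\end{equation}

\noindent\textbf{The two likelihoods:}\\
We use densities with respect to the sum, over $S$, of Lebesgue measure on $[0,T]^S$. Fix an outcome $d$ in which no departure coincides with another event. It determines the populations $n(t)$, and hence
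\[
x_a=\int_{A_a}^{d_a}v_{i(a)}(n(t))\,dt,\qquad v_a=v_{i(a)}(n(d_a-)),
\]
where $d_a=T$ for $a\notin S$. The flow level model has this outcome exactly when $X_a=x_a$ for $a\in S$ and $X_a>x_a$ for $a\notin S$. If $S$ is listed in order of departure, the map $d\mapsto(x_a:a\in S)$ has a triangular Jacobian with diagonal entries $v_a$. So the flow level density is
\begin{equation}\label{p}
p(d)=\prod_{a\in S}v_a\,g_a(x_a)\prod_{a\notin S}\int_{x_a}^\infty g_a(y)\,dy .
\end{equation}
For $u\ge0$, let $g^u_a(x)=\inf_{|y-x|\le u}g_a(y)$, and define $p^u$ by \eqref{p} with $g_a^u$ in place of $g_a$. Then $p^u\le p$, and $p^u$ is nonincreasing in $u$. The difference $g_a(x)-g^u_a(x)$ is at most the variation of $g_a$ on $[x-u,x+u]$, so its integral is at most $2uV$. Since $p^u$ is the density of the image of $\prod_ag^u_a(y_a)\,dy_a$ under the flow level dynamics,
\begin{equation}\label{loss}
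\int(p-p^u)\le2RVu .
\end{equation}

For the packet network, let $Q^d$ be the process in which packets arrive at the times $A_a$ and circulate at speed $c$, with packet $a\in S$ deleted at time $d_a$ wherever it is, and no other deletions. Let $K_a$ count the laps of $a$ in $Q^d$ before time $d_a$. The packet network has outcome density
\begin{equation}\label{pc}
p_c(d)=\bE\Big[\prod_{a\in S}c\,\psi_a\big(Q^d(d_a-)\big)\int_{K_a/c}^{(K_a+1)/c}g_a(y)\,dy\ \prod_{a\notin S}\int_{K_a/c}^\infty g_a(y)\,dy\Big].
\end{equation}
To see this, write the density of a trajectory as the product of its jump rates and its holding probabilities. These are the same as in $Q^d$, apart from a factor $c\psi_a$ at each departure. The trajectory is consistent with the sizes exactly when $\lceil cX_a\rceil=K_a+1$ for $a\in S$ and $\lceil cX_a\rceil>K_a$ for $a\notin S$. Integrating over the sizes and the other jumps gives \eqref{pc}. With $\Delta=\max_a|K_a/c-x_a|$, it follows that
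\begin{equation}\label{lower}
p_c(d)\ge\bE\Big[p^{\Delta+1/c}(d)\prod_{a\in S}\frac{\psi_a(Q^d(d_a-))}{v_a}\Big].
\end{equation}

\noindent\textbf{Spacing of departures:}\\
Put $\delta=\tau(\ell+\log c)/c$. Call an outcome \emph{spaced} if, for each $a\in S$, no arrival and no other departure lies in $[d_a-\delta,d_a]$. Fix $a$, condition on the other sizes, and run the flow level model with $X_a=\infty$. This run agrees with the true one until $a$ departs, and it has at most $2R$ events. So spacing fails at $a$ only if $X_a$ lies in one of $2R$ intervals of length at most $\kappa\delta$, which are determined by the other sizes. Thus, in the flow level model,
\begin{equation}\label{spaced}
\bP(\text{the outcome is not spaced})\le R^2\kappa V\delta .
\end{equation}

\noindent\textbf{Comparing the likelihoods:}\\
Fix a spaced outcome. Its events cut $[0,T]$ into at most $3R$ intervals. We construct a new law $\tilde\bP$ for $Q^d$ one interval at a time. On an interval that ends with the departure of $a$, weight the path by $\psi_a(Q^d(d_a-))$ divided by its conditional mean given the state at the start of the interval. Leave the dynamics on the other intervals unchanged.

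By \eqref{psi} and spacing, each of these conditional means is at least $(1-1/c)v_a$. So \eqref{lower} gives
\[
p_c(d)\ge(1-R/c)\,\tilde\bE\,p^{\Delta+1/c}(d).
\]
By \eqref{v}, the weight on any one interval is at most $2\kappa LR$. Hence, conditionally on the past, \eqref{laps} holds on each interval under $\tilde\bP$ with an extra factor $2\kappa LR$. We sum over the intervals by Cauchy--Schwarz, and then over the documents:
\[
\tilde\bE\Delta^2\le\sigma^2:=36\,\kappa^3LR^3\,\tau(\ell+1)\,T/c .
\]
By Chebyshev's inequality, $\Delta$ is stochastically smaller than $\sigma Y$, where $\bP(Y>y)=1\wedge y^{-2}$ and so $\bE Y=2$. The law of $Y$ does not depend on $d$. Therefore, on spaced outcomes,
\[
\min\big(p(d),p_c(d)\big)\ge(1-R/c)\,\bE\,p^{\sigma Y+1/c}(d).
\]
Integrating, and using \eqref{loss} and \eqref{spaced}, we find that the total variation distance is at most
\[
\frac Rc+\frac{2RV}c+R^2\kappa V\delta+4RV\sigma .
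\]
Since $\ell+1\le RH$, we have $R^2\sigma^2\le C'H^{15}T/c$ and $R^2\kappa\delta\le C'H^{10}(H^2+\log c)/c$, for an absolute constant $C'$. The theorem follows from $c\ge H^{16}$ and $\log c\le4c^{1/4}$.
\end{proof}

Conditioning on the arrivals, and bounding the eighth moment of a Poisson variable, gives the following. It needs no stability condition.

\begin{corollary}
Suppose that Assumptions \ref{routes} and \ref{rates} hold, the latter for all queue sizes. Let documents arrive at an empty network as Poisson processes of total rate $\nu$, with independent sizes whose densities have total variation at most $V$. Then the arrival and departure records of the two models on $[0,T]$ are within total variation distance $C(1+V+V\sqrt T)(\kappa L(1+\nu T))^8/\sqrt c$, for an absolute constant $C$.
\end{corollary}

\begin{remark}
The order $c^{-1/2}$ cannot be improved. Take one document, with size uniform on $[1,2]$, at one queue of unit rate. In the flow level model it cannot depart before time $1$. In the packet network, by the central limit theorem, it does so with probability at least a constant times $c^{-1/2}$.
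\end{remark}

\subsection{Last-come-first-served queues}

Suppose instead that arriving packets join the front of a single server queue. The weights $W$, and hence the flow level model, are unchanged \cite{Ke79}. Take one route through three such queues, with rates $1,2,2$. The front packet of any queue can be brought to the front of any other, so every arrangement of named packets can be reached from every other. The limit theorem of \cite{Wa11} therefore applies, but convergence can be very slow.

\begin{proposition}
In this network, let $R=2r$ documents start at the first queue, with independent exponential sizes of mean one, and let $T=3$. If $c\le2^r/(60(r+1))$, then the outcomes of the two models are at total variation distance at least $1/4$.
\end{proposition}

\begin{proof}
Consider the event that some document departs by time $3$ and that the first to do so started among the last $r$ in the queue. In the flow level model the first departure occurs at rate $Rv\ge1/3$, by \eqref{v}, and is equally likely to be any document. So the event has probability at least $(1-e^{-1})/2>0.3$.

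In the packet network, the event requires queues $2$ and $3$ to hold $r$ packets between them before the first departure. Until then, their sizes are those of an open tandem that starts empty, with arrival rate $c$ and service rates $2c$. This is dominated by the stationary tandem, in which $\bP(m_2+m_3\ge r-1)=(r+1)2^{-r}$. Counting the arrivals that find at least $r-1$ packets, we see that the event has probability at most $3c(r+1)2^{-r}\le0.05$.
\end{proof}

\section{Convergence uniformly in the load}\label{sec:uniform}

\subsection{Stationary behaviour}

Fix a network satisfying Assumption \ref{routes}, with $\beta_j=1$ and constant rates $\phi_j=C_j$. Let route $i$ documents have independent sizes distributed as $X_i$, which is positive and non-atomic with finite mean $1/\mu_i$. For loads $\rho=(\rho_i)$ put
\[
b_j=C_j-\sum_i\zeta_{ji}\rho_i,\qquad q_i=\sum_j\frac{\zeta_{ji}}{b_j},
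\]
and call $\rho$ \emph{stable} if every $b_j>0$. Arrivals on route $i$ are Poisson, with rate $\nu_i=c\rho_i/\bE\lceil cX_i\rceil$ at scale $c$, and with rate $\nu_i=\rho_i\mu_i$ in the flow level model. We label the latter by $c=\infty$. Thus all models carry the same load.

We use the following properties of the stationary packet network; see \cite[Section 3.1]{Ke79} and \cite[Theorem 3.1]{Wa11}.
\begin{itemize}
\item The queue sizes are independent, with $\bP(m_j\ge m)=(1-b_j/C_j)^m$.
\item Given the queue sizes, the classes are independent. A packet at queue $j$ has each possible class $(i,k)$ with probability $\rho_i/(C_j-b_j)$.
\item Given the classes, the numbers of remaining laps are independent. On route $i$ this number is $y\ge1$ with probability $\bP(\lceil cX_i\rceil\ge y)/\bE\lceil cX_i\rceil$.
\item The departures from route $i$ form a Poisson process of rate $\nu_i$.
\end{itemize}

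Let $D_a$ be the departure time of document $a$. The law $\mathsf P_i^{c,\rho}$ of the \emph{normalised transfer time} is defined in the stationary model by
\begin{equation}\label{palm}
\int f\,d\mathsf P_i^{c,\rho}=\frac1{\nu_it}\,\bE\sum_{a:\ i(a)=i,\ 0<A_a\le t}f\Big(\frac{D_a-A_a}{q_i}\Big).
\end{equation}
This does not depend on $t>0$. By Little's law, its mean is $\rho_i/\nu_i$.

\subsection{Theorem and proof}

\begin{theorem}\label{uniform}
For the network and document sizes above, every route $i$ and every $\rho_0>0$,
\[
\lim_{c\to\infty}\ \sup\Big\{\operatorname{dist}\big(\mathsf P_i^{c,\rho},\mathsf P_i^{\infty,\rho}\big):\ \rho\text{ stable},\ \min_{i'}\rho_{i'}\ge\rho_0\Big\}=0,
\]
where $\operatorname{dist}$ is the L\'evy--Prokhorov distance.
\end{theorem}

For routes through a saturating queue, we prove a form of Reiman's snapshot principle \cite{Re82} that holds however fast $c$ grows. For the other routes, the saturating queues act as Poisson sources. A stationary version of the latter effect appears in \cite{ADW}.

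\begin{proof}[\textbf{Proof of Theorem \ref{uniform}}]
\mbox{}\\
\textbf{Reduction to sequences:}\\
Take stable loads $\rho^k\to\rho^*$, with all components at least $\rho_0$, such that $\zeta_{ji}/(b_jq_i)\to\omega_j$ for each $j$. Call queue $j$ \emph{critical} if $b_j\to0$. We prove the following claim: for any finite $c_k\to\infty$, the laws $\mathsf P_i^{c_k,\rho^k}$ converge weakly to a limit that does not depend on $(c_k)$, and this limit is $\mathsf P_i^{\infty,\rho^*}$ if no queue is critical.

The claim implies the theorem. With constant loads, it gives $\mathsf P_i^{c,\rho}\to\mathsf P_i^{\infty,\rho}$ for each $\rho$. Suppose that the distance stayed bounded away from zero along a sequence $(c_k,\rho^k)$, and pass to a subsequence as above. Choose $c'_k\ge k$ so that $\mathsf P_i^{c'_k,\rho^k}$ is within $1/k$ of $\mathsf P_i^{\infty,\rho^k}$. The claim, applied to $(c_k)$ and $(c_k')$, gives a contradiction.

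Call a route \emph{heavy} if it meets a critical queue, and \emph{light} otherwise. From now on we drop the index $k$.

\medskip\noindent\textbf{Heavy routes:}\\
Let route $i$ be heavy, so that $q=q_i\to\infty$. The numbers of its packets at the different queues are independent and geometric, with means $\zeta_{ji}\rho_i/b_j$. Hence
\[
Z:=\frac{n_i(0)}{\rho_iq}\ \Rightarrow\ Z^*:=\sum_j\omega_jE_j,
\]
where the $E_j$ are independent exponential variables of mean one. Since $\sum_j\omega_j=1$, we have $Z^*>0$. Arrivals and departures are both Poisson with rate $\nu_i\to\rho^*_i\mu_i>0$. So, for every $T$,
\[
\sup_{t\le T}|n_i(tq)-n_i(0)|/q\to0\quad\text{in probability}.
\]
In particular, with probability tending to one, the route is nonempty throughout $[0,Tq]$.

Divide time into \emph{rounds}, starting at time $0$. A round ends when every route $i$ packet present at its start has completed a lap. As the route is rigid, each of these packets completes exactly one lap in the round, and later arrivals complete none. Let $c\,\sigma(t)$ be the number of rounds completed by time $t$. A document with $y$ laps remaining at time $t$ has departed by time $t'$ if $\sigma(t')-\sigma(t)>(y+1)/c$, and only if $\sigma(t')-\sigma(t)\ge(y-1)/c$.

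Let $F$ be the distribution function of $X_i$, and let $G(y)=\int_0^y(1-F(z))\,dz$. Fix $t\ge0$ and $h>0$, and put $\Delta=\sigma((t+h)q)-\sigma(tq)$. At time $tq$, the empirical distribution function of the remaining laps divided by $c$ converges uniformly in probability to $\mu_iG$. For the sizes of the documents arriving in $(tq,(t+h)q]$, the corresponding limit is $F$. The numbers of arrivals and of departures in this interval are both $\nu_ihq(1+o(1))$, where $o(1)$ tends to zero in probability. Counting the departures by the rule above, and dividing by $\nu_iq$, gives
\[
Z\,G(\Delta)-o(1)\ \le\ h\ \le\ Z\,G(\Delta)+hF(\Delta)+o(1).
\]

Fix $\varepsilon\in(0,1)$. If $h$ is small enough, the first inequality forces $F(\Delta)\le\varepsilon$ on $\{Z\ge\varepsilon\}$, outside an event of vanishing probability. Since $y(1-F(y))\le G(y)\le y$, we then have
\[
(1-\varepsilon)h-o(1)\le Z\Delta\le\frac h{1-\varepsilon}+o(1).
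\]
Sum over consecutive intervals, use the monotonicity of $\sigma$, and let $h$ and then $\varepsilon$ tend to zero. This gives
\[
\sup_{t\le T}|\sigma(tq)-t/Z|\to0\quad\text{in probability, for every }T.
\]
Consequently $(D_a-A_a)/q-X_aZ\to0$ in probability, uniformly over the route $i$ documents that arrive in $(0,q]$ and have size below any fixed bound. Their sizes are independent of $Z$. By \eqref{palm} with $t=q$, the limit is the law of $X_iZ^*$, with independent factors. This does not depend on $(c_k)$.

\medskip\noindent\textbf{Averaging on light routes:}\\
The \emph{reduced network} has the non-critical queues, the light routes, and the rates
\[
C^\circ_j=C_j-\sum_{i'\text{ heavy}}\zeta_{ji'}\rho^*_{i'}>0 .
\]
Write $B_n^\circ$ and $v^\circ_i(n)$ for its normalising constants and lap rates. In the rest of the proof, $n$ counts light documents only.

We also define a network $\mM$ on the non-critical queues, with rates $C_j$. In $\mM$, light packets circulate forever. Heavy packets of route $i'$ enter as a Poisson process of rate $\rho^*_{i'}$ at each non-critical stage that follows a critical one, and leave when their next queue is critical. Give each light packet at queue $j$ the weight $1/C_j$, and each heavy packet of route $i'$ the weight $\rho^*_{i'}/C_j$. The product of these weights is invariant, by the same balance of fluxes as in Section \ref{queues}.

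A list of $m$ light packets at queue $j$ has $m+1$ gaps. Summing over the heavy packets in these gaps gives the weight
\[
C_j^{-m}(C_j/C_j^\circ)^{m+1}=(C_j/C^\circ_j)(C_j^\circ)^{-m}.
\]
So the total weight of the patterns with light population $n$ is a constant multiple of $B^\circ_n$. As in Lemma \ref{throughput}, the stationary lap rate of a light route $i$ is then $B^\circ_{n-e_i}/B^\circ_n$.

For each $n$, the chain of patterns of $\mM$ is irreducible. Indeed, every pattern is recurrent, because there is a strictly positive stationary probability. Every pattern leads to one without heavy packets, and those patterns communicate by Theorem \ref{relax}. Now start $\mM$ from the product law of the non-critical queues at load $\rho^*$, which is a mixture of these stationary laws. Let $K_a(w)$ count the laps of light packet $a$ by time $w$. Lap counts on one route differ by at most one, so the ergodic theorem gives
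\begin{equation}\label{ergodic}
\epsilon(w):=\bE\max_a\big|K_a(w)/w-v^\circ_{i(a)}(n)\big|\to0\quad\text{as }w\to\infty .
\end{equation}
An empty maximum is zero. Uniform integrability holds here and below because the total service rate is bounded.

Fix $w$, and observe the non-critical queues of the stationary packet network during a window of length $w/c$, with time multiplied by $c$. This process converges in total variation to $\mM$ on $[0,w]$. To see this, note that a document arrives or departs in the window with probability $O(w/c)$. With probability tending to one, each critical queue $j$ serves only packets that it held at the start. It emits these as a Poisson process of rate $C_j$. Their classes are independent of each other and of the other queues, and have probabilities tending to $\rho^*_{i'}/C_j$. These streams converge to the inputs of $\mM$.

Now fix $T$, and put $A_a=0$ for documents present at time $0$. For a light document $a$, let $K_a$ count its laps in $[0,T]$, and let
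\[
x_a=\int_{A_a}^{D_a\wedge T}v^\circ_{i(a)}(n(t))\,dt .
\]
Cut $[0,T]$ into windows. By stationarity, each full window contributes at most $(w/c)(\epsilon(w)+o(1))$ to $\bE\max_a|K_a/c-x_a|$. The last, incomplete window contributes $O(w/c)$. Letting $w\to\infty$ in \eqref{ergodic}, we obtain
\begin{equation}\label{averaging}
\bE\max_{a\text{ light}}|K_a/c-x_a|\to0 .
\end{equation}

\noindent\textbf{Transfer times on light routes:}\\
Let $Y_a$ be the number of laps that $a$ has left at time $A_a$, and put
\[
\hat X_a=x_a+(Y_a-K_a)/c .
\]
If $a$ departs by time $T$ then $\hat X_a=x_a$, and otherwise $\hat X_a>x_a$. So on $[0,T]$ the light documents follow exactly the flow level model of the reduced network with sizes $\hat X_a$. By \eqref{averaging}, $\max_a|\hat X_a-Y_a/c|\to0$ in probability.

The initial light population, the arrival times and the variables $Y_a/c$ converge jointly in law to the inputs of the stationary reduced model at load $\rho^*$, as described in Section \ref{flows}. Departure times in $[0,T]$ depend continuously on these inputs wherever no two events coincide and none occurs at $T$. This holds almost surely in the limit. Hence the arrival and departure times converge jointly in law.

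Apply \eqref{palm} with $t=1$, with $f$ continuous and compactly supported, and with $T$ large. The number of terms is Poisson with bounded mean, and $q_i$ has a finite positive limit. It follows that, for a light route $i$, the limit is the normalised transfer time law of the reduced model. This does not depend on $(c_k)$. If no queue is critical, it is $\mathsf P_i^{\infty,\rho^*}$. This proves the claim, and so the theorem.
\end{proof}

\end{document}
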